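# Pareto Front Identification When the Size of the Front Is Known

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Pareto successive rejects algorithm for multi-objective multi-armed bandits is told the number $m$ of Pareto optimal arms among the $K$ arms. We ask how many pulls this number saves at a fixed error probability $\delta$. There are two evident ways to use it: reject $K-m$ arms, at a cost $R$, or accept $m$ arms, at a cost $A$. Without $m$, one pays for both. We prove three results. 1) On every non-degenerate Gaussian instance, the optimal coefficient of $\ln(1/\delta)$ is the value $H$ of an explicit linear program of polynomial size, up to a factor linear in the number of objectives and independent of $K$. 2) With two objectives, $H$ is of order $\min(R,A)$. With three or more, it can be smaller than both $R$ and $A$ by a factor of order $m$, and never by more. This extra gain is lost if $m$ is uncertain by one. 3) The algorithm *Pareto Exchange Verification* uses $O(H\ln(1/\delta))$ pulls in expectation, plus a term of order $KH$ up to logarithms. That term is unavoidable in the worst case.**

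## I. Introduction

When a decision is judged on several conflicting objectives, the natural output of an experiment is the Pareto front, the set of options that no other option beats in every objective. The multi-objective multi-armed bandit (MOMAB) models such an experiment. Each pull of an arm returns a noisy reward vector, and the front should be found with few pulls.

Drugan's Pareto successive rejects algorithm [1] takes the size $m$ of the front as an input and deletes arms until $m$ remain. That paper regards the input as a limitation, and later algorithms do without it, both at fixed confidence [2]–[4] and at fixed budget [5]. Yet the complexity measure of [1] involves only the distances from dominated arms to the front, whereas the later ones also involve distances between optimal arms. The size therefore carries information. To our knowledge, nobody has asked how much.

Section II states the problem. Its optimal sample complexity is governed by a characteristic time [6], [7], which general Track-and-Stop procedures attain asymptotically [7], [8]. Here this quantity is an optimization over all instances with a different front of *exactly* the same size. Those results neither evaluate it nor compute it efficiently. When the size is unknown, Crepon et al. [4] split the alternative instances into those that add an arm to the front and those that remove one. With a known size, both events must happen together, and in equal numbers.

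Section III shows, by a discrete intermediate value argument, that the requirement of equal numbers can be dropped at the cost of a factor 4. Section IV uses this to reduce the characteristic time to a linear program in which each constraint concerns at most three arms.

Section V evaluates the program. The closest results concern scalar observations. In anomaly detection with a known number of anomalous processes and one observation per step, it is optimal either to confirm the anomalous processes or to exclude the normal ones [9]. Exact and interval knowledge of the number of signals are compared in [10], and a known number of tied best arms is considered in [11]. We show that the "accept or reject" principle of [9] holds for Pareto fronts with two objectives, up to constants, and fails with three.

Section VI gives an algorithm that alternates exploration and verification, a scheme due to Karnin [12] that also appears in [13], [14]. The existing fixed confidence algorithm that can make use of $m$ is that of Kone et al. [3], which stops once it has accepted $m$ arms. On some instances with three objectives and $K=m+1$, it needs $\Omega(K^2\ln(1/\delta))$ pulls in expectation, as does every algorithm that ignores $m$. Ours needs $O(K\ln(1/\delta)+K^2\ln K)$. Conclusions are drawn in Section VII.

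## II. The Known-Size Problem

There are $K$ arms and $D\ge2$ objectives. A pull of arm $k$ returns an independent reward vector with mean $\mu_k=(\mu_k^1,\dots,\mu_k^D)$. We call $\mu=(\mu_1,\dots,\mu_K)\in\mathbb R^{KD}$ an *instance*. Lower bounds are for Gaussian rewards $\mathcal N(\mu_k,I_D)$. The algorithms only need each component to be 1-sub-Gaussian, which covers rewards in $[0,1]^D$. We write $\wedge$ and $\vee$ for componentwise minimum and maximum, $t_+=t\vee0$, and $\mathbf 1=(1,\dots,1)$.

**Leads and scores.** Arm $l$ *dominates* arm $k$, written $\mu_k\prec\mu_l$, if $\mu_k^d<\mu_l^d$ for all $d$. The *lead* of $k$ over $l$ and the *score* of $k$ are

$$G_{kl}=\max_d\,(\mu_k^d-\mu_l^d),\qquad \sigma_k=\min_{l\ne k}G_{kl}.$$

Both quantities are standard [2], [3]. We fix an arm $p(k)$ that attains the minimum and call it the *parent* of $k$. The Pareto front is $\mathcal I^*(\mu)=\{k:\sigma_k\ge0\}$.

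An instance is *regular* if no score is zero. Every instance without ties is regular, so regular instances are dense. Near a regular instance the front is constant, and strict and weak dominance define the same front.

Throughout, the true instance $\mu$ is regular, $\mathcal I^*=\mathcal I^*(\mu)$, and $m=|\mathcal I^*|\le K-1$ is known. An algorithm is *$\delta$-correct* if, on every regular instance with $m$ optimal arms, it stops almost surely and returns the front with probability at least $1-\delta$. Its number of pulls is $\tau$.

**Rejecting and accepting.** For $i\notin\mathcal I^*$ let $\Delta_i=-\sigma_i>0$. This is the projection distance of [1] divided by $\sqrt D$. The parent $p(i)$ is optimal, since an arm dominating it would give $i$ a smaller lead. From $\mu_i\le\mu_{p(i)}-\Delta_i\mathbf 1$ we get

$$G_{bi}\ge G_{b,p(i)}+\Delta_i\ge\Delta_i\qquad(b\in\mathcal I^*,\ i\notin\mathcal I^*),\tag{1}$$

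and the last inequality is strict unless $b=p(i)$.

For any arm $k$, let $\Gamma_k$ be the smallest $G_{ba}$ over pairs with $b\in\mathcal I^*$, $a\ne b$ and $k\in\{a,b\}$. Define

$$R=\sum_{i\notin\mathcal I^*}\Delta_i^{-2},\qquad A=\sum_{k=1}^K\Gamma_k^{-2}.$$

Thus $R$ measures the work of showing that every arm outside $\mathcal I^*$ is dominated, and $A$ the work of showing that no arm of $\mathcal I^*$ is.

**Example.** Let $\eta>0$ be small. For the arms $(\eta,0),(0,\eta),(-1,-1)$ we have $R=1$ and $A\ge2\eta^{-2}$. For the arms $(2,0),(0,2),(-1,2-\eta)$ we have $R=\eta^{-2}$ and $A=9/4$. On the twenty-arm instance of [1] the two are close, with $R\approx2.5\cdot10^6$ and $A\approx1.7\cdot10^6$.

**Characteristic time.** For weights $w\in[0,\infty)^K$, an instance $\lambda$, and a set $\Lambda$ of instances, let $|w|=\sum_kw_k$ and

$$c_w(\lambda)=\frac12\sum_kw_k\|\lambda_k-\mu_k\|_2^2,\qquad T(\Lambda)=\inf\{|w|:\ c_w(\lambda)\ge1\text{ for all }\lambda\in\Lambda\}.$$

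We call $c_w(\lambda)$ the *cost* of $\lambda$, and say that $w$ *excludes* $\Lambda$ if it satisfies these constraints. Let $\Lambda_m$ be the set of regular instances whose front has size $m$ and differs from $\mathcal I^*$, and let $T_m=T(\Lambda_m)$.

We use the change of measure inequality [6, Lemma 1]. Let $N_k$ count the pulls of arm $k$ up to an almost surely finite stopping time, and let the event $\mathcal E$ be determined by that time. Then, for any two Gaussian instances,

$$\sum_k\mathbb E_\mu[N_k]\,\tfrac12\|\lambda_k-\mu_k\|_2^2\ \ge\ \mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big),\tag{2}$$

where kl is the binary relative entropy. Since $\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}$, every $\delta$-correct algorithm satisfies

$$\mathbb E_\mu[\tau]\ge T_m\ln\frac1{2.4\,\delta}.\tag{3}$$

**Padding.** Given an instance and a set $S$ of arms, the *padding* $v$ of $w$ is

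$$v_k=w_k+\sum_{i\notin S:\ p(i)=k}w_i .$$

It satisfies $w_k\le v_k\le|w|$ and $|v|\le2|w|$. For $i\notin S$ it also satisfies $v_i\wedge v_{p(i)}\ge w_i$. Unless stated otherwise, padding refers to $\mu$ and $S=\mathcal I^*$.

## III. Exchanging Arms of the Pareto Front

A regular instance is an *exchange* if some arm outside $\mathcal I^*$ is optimal in it and some arm of $\mathcal I^*$ is dominated in it. The set $\Lambda_{\rm ex}$ of exchanges contains $\Lambda_m$. The front of an exchange can have a very different size, because moving one arm can cover or uncover many others. We show that $\Lambda_{\rm ex}$ is nevertheless hardly more difficult to exclude than $\Lambda_m$.

*Lemma 1:* If an open connected set $U\subseteq\mathbb R^{KD}$ contains regular instances with fronts of sizes $s\le t$, then it contains a regular instance for each front size between $s$ and $t$.

*Proof:* Consider the hyperplanes $\{\lambda_k^d=\lambda_l^d\}$ with $k<l$. Instances off these hyperplanes are regular, and the front can change only on them. Join the two given instances by a polygonal path in $U$. Pairwise intersections of the hyperplanes have codimension two. After a small perturbation of its vertices, the path therefore crosses the hyperplanes finitely often and one at a time, and the fronts at its ends are unchanged.

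A crossing of $\{\lambda_k^d=\lambda_l^d\}$ affects only the relation between $k$ and $l$. Since $D\ge2$, another objective orders these two arms strictly near the crossing, say with $l$ above $k$. Then $k$ does not dominate $l$ on either side. Only $k$ can enter or leave the front, so its size changes by at most one. ∎

The next two lemmas provide end points for such a path. The first makes an optimal arm dominated without enlarging the front.

*Lemma 2:* Let $v$ be the padding of $w$. Let $b\in\mathcal I^*$, $a\ne b$ and $u\in\mathbb R^D$ satisfy $\mu_b\prec\mu_a+u$ and $\frac12(v_a\wedge v_b)\|u\|_2^2<1$. Then there is a regular $\lambda$ with $c_w(\lambda)<1$, $\lambda_b\prec\lambda_a$ and $|\mathcal I^*(\lambda)|\le m$.

*Proof:* Let $C_k=\{k\}\cup\{i\notin\mathcal I^*:p(i)=k\}$, so that $v_k=\sum_{l\in C_k}w_l$.

If $v_a\le v_b$, translate all arms of $C_a$ by $u$. This does not move $b$, because $C_a\setminus\{a\}$ contains no optimal arm. If $v_a>v_b$, translate all arms of $C_b$ by $-u$. This does not move $a$, because $a\in C_b$ would give $v_a=w_a\le v_b$.

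In both cases the cost is $\frac12(v_a\wedge v_b)\|u\|_2^2<1$, and $a$ now dominates $b$. Each arm $i\notin\mathcal I^*\cup\{a\}$ moves exactly when its parent does, so it stays dominated. These strict inequalities also hold at a nearby regular instance. Its front lies in $(\mathcal I^*\cup\{a\})\setminus\{b\}$. ∎

The second lemma keeps a new arm in the front while bringing the size up to at least $m$.

*Lemma 3:* Let $i\notin\mathcal I^*$ and $U=\{\lambda:c_w(\lambda)<1,\ \sigma_i(\lambda)>0\}$. Every connected component of the open set $U$ contains a regular instance with at least $m$ optimal arms.

*Proof:* Choose $\lambda$ in the component such that $x=\lambda_i$ satisfies $x^d\ne\mu_k^d$ for all $k$ and $d$. Let $J=\{k\ne i:x\prec\mu_k\}$. We keep arm $i$ at $x$ and move each other arm $k$ along straight lines.

- If $k\notin J$, move it from $\lambda_k$ to $\lambda_k\wedge\mu_k$ and then to $\mu_k$. It is always componentwise at most $\lambda_k$ or at most $\mu_k$, and $x$ has a positive lead over both.
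- If $k\in J$, choose $d(k)$ with $\lambda_k^{d(k)}<x^{d(k)}$. Move that component to $x^{d(k)}-\epsilon\exp(-\mu_k^{d(k)})$, and move the other components to their values in $\mu_k$. Arm $i$ stays ahead in objective $d(k)$.

For small $\epsilon>0$, every component moves monotonically towards its value in $\mu$. The cost does not increase, so the path stays in $U$. Call its end $\lambda'$.

Suppose first that $J\ne\emptyset$. We check that in $\lambda'$ each $b\in\mathcal I^*$ has a positive lead over each $a\ne b$.

If $b\notin J$, then $\lambda'_b=\mu_b$. For $a\ne i$ we have $\lambda'_a\le\mu_a$, so the lead is at least $G_{ba}>0$. For $a=i$ it is at least $G_{bk}>0$, where $k$ is any arm of $J$.

If $b\in J$, then $\lambda'_b$ exceeds $x$ in every objective except $d(b)$. This settles the case $a=i$, since $D\ge2$. It also settles $a\in J$ with $d(a)\ne d(b)$, using objective $d(a)$. If $a\in J$ and $d(a)=d(b)$, then every objective orders $a$ and $b$ as it does in $\mu$. If $a\notin J\cup\{i\}$, then $x$ has a positive lead over $\lambda'_a=\mu_a$, and so has $\lambda'_b$ for small $\epsilon$.

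Hence the front of every regular instance close to $\lambda'$ contains $\mathcal I^*$.

Now suppose that $J=\emptyset$, so that $\lambda'$ differs from $\mu$ only in arm $i$. Slide this arm from $x$ to $\mu_i$. The cost does not increase, and the score of $i$ goes from positive to negative. At the first position $y$ where it is zero, we have $y\le\mu_k$ for some $k\ne i$. At that moment every $b\in\mathcal I^*\setminus\{k\}$ has a positive score, because its lead over $y$ is at least $G_{bk}$. Slightly earlier, these arms and arm $i$ all have positive scores. They number at least $m$, so a nearby regular instance has the required property. ∎

*Theorem 1:* For all $K$, all $D\ge2$ and every regular $\mu$,

$$T_m\le T(\Lambda_{\rm ex})\le4\,T_m .$$

*Proof:* The first inequality holds because $\Lambda_m\subseteq\Lambda_{\rm ex}$. For the second, let $w$ exclude $\Lambda_m$ and let $v$ be its padding. Since $|2v|\le4|w|$, it suffices to show that $2v$ excludes $\Lambda_{\rm ex}$.

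Suppose that an exchange $\lambda$ has $c_v(\lambda)<1/2$. Then $c_w(\lambda)<1$. Choose $i\in\mathcal I^*(\lambda)\setminus\mathcal I^*$, and choose $b\in\mathcal I^*$ and $a$ with $\lambda_b\prec\lambda_a$.

If $|\mathcal I^*(\lambda)|\le m$, consider the component containing $\lambda$ of the set $U$ in Lemma 3. By Lemmas 3 and 1, it contains a regular instance with exactly $m$ optimal arms. One of them is $i$.

If $|\mathcal I^*(\lambda)|>m$, let $u=(\lambda_a-\mu_a)-(\lambda_b-\mu_b)$. Then $\mu_b\prec\mu_a+u$, and

$$\tfrac12(v_a\wedge v_b)\|u\|_2^2\le v_a\|\lambda_a-\mu_a\|_2^2+v_b\|\lambda_b-\mu_b\|_2^2\le2c_v(\lambda)<1 .$$

The open convex set $\{\lambda':c_w(\lambda')<1,\ \lambda'_b\prec\lambda'_a\}$ contains both $\lambda$ and the instance given by Lemma 2. By Lemma 1, it contains a regular instance with exactly $m$ optimal arms. None of them is $b$.

In both cases we have found a member of $\Lambda_m$ with $c_w<1$, a contradiction. ∎

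## IV. The Exchange Program

Every exchange has a short witness. An arm $i$ escapes its parent, and an arm $a$ comes to dominate an arm $b$ of the front. Since $a$ does not dominate $i$, there is an objective $d$ in which $i$ is at least as good as $a$, and hence better than $b$. The weights must rule out at least one of these four comparisons.

**The program.** Let $x$ be any instance and $S$ any set of $m$ arms. For each $q=(i,b,a,d)$ with $i\notin S$, $b\in S$, $a\ne b$ (possibly $a=i$) and $1\le d\le D$, let

$$F_q(w)=w_i(-\sigma_i)_+^2+(w_a\wedge w_b)(G_{ba})_+^2+(w_i\wedge w_a)(x_a^d-x_i^d)_+^2+(w_i\wedge w_b)(x_b^d-x_i^d)_+^2,$$

with scores and leads computed at $x$. We call the four positive parts the *gaps* of $q$. Define

$$H(x,S)=\min\{|w|:\ w\ge0,\ F_q(w)\ge1\text{ for all }q\},\qquad H=H(\mu,\mathcal I^*).\tag{4}$$

The value is $\infty$ if no $w$ is feasible. Replacing each $w_k\wedge w_l$ by a variable bounded above by $w_k$ and $w_l$ turns (4) into a linear program with $O(K^2)$ variables and $O(K^2mD)$ constraints.

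*Lemma 4:* Let $w$ be feasible for $(x,S)$, and let $v$ be its padding with respect to $(x,S)$. If an instance $\lambda$ has an optimal arm outside $S$ and a dominated arm in $S$, then there are arms $k\ne l$ with

$$\sqrt{v_k}\,\|\lambda_k-x_k\|_\infty+\sqrt{v_l}\,\|\lambda_l-x_l\|_\infty\ge\tfrac12 .$$

*Proof:* Let $i\notin S$ be optimal in $\lambda$, and let $b\in S$ and $a$ satisfy $\lambda_b\prec\lambda_a$. There is a $d$ with $\lambda_i^d\ge\lambda_a^d>\lambda_b^d$. Let $q=(i,b,a,d)$, and let $p(i)$ be the parent of $i$ in $x$.

The gaps of $q$ are the positive parts of $-G_{i,p(i)}$, $G_{ba}$, $x_a^d-x_i^d$ and $x_b^d-x_i^d$. Each of these four expressions is at most zero when evaluated at $\lambda$ in place of $x$.

Some term of $F_q(w)$ is at least $1/4$. Its gap $\gamma$ is positive, so it compares two distinct arms $k$ and $l$. By the properties of padding, $(v_k\wedge v_l)\gamma^2\ge1/4$. The expression falls from $\gamma$ to at most zero, so $\gamma\le\|\lambda_k-x_k\|_\infty+\|\lambda_l-x_l\|_\infty$. ∎

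*Theorem 2:* For every regular $\mu$,

$$\frac H{2D}\le T_m\le32\,H .$$

In particular, every $\delta$-correct algorithm has $\mathbb E_\mu[\tau]\ge\frac H{2D}\ln\frac1{2.4\delta}$.

*Proof:* Let $w$ be optimal in (4), with padding $v$. By Lemma 4, every exchange has $c_v(\lambda)\ge\frac12\cdot\frac12\cdot(\frac12)^2=\frac1{16}$. So $16v$ excludes $\Lambda_m$, and $T_m\le32H$.

For the other direction, let $w$ exclude $\Lambda_{\rm ex}$, and fix $q=(i,b,a,d)$ and $\epsilon>0$. Charge the first gap of $q$ to arm $i$. Charge each other gap to whichever of its two arms has the smaller weight. For $k\in\{i,a,b\}$, let $r_k$ be $\epsilon$ plus the largest gap charged to $k$, or just $\epsilon$ if there is none. Then $\lim_{\epsilon\to0}\sum_kw_kr_k^2\le F_q(w)$, and

$$r_i>\Delta_i,\qquad r_a+r_b>G_{ba}+\epsilon,\qquad r_i+r_a>\mu_a^d-\mu_i^d,\qquad r_i+r_b>\mu_b^d-\mu_i^d+\epsilon .\tag{5}$$

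Let $\lambda$ agree with $\mu$ except that

$$\lambda_i=\mu_i+r_i\mathbf 1,\qquad\lambda_b=\mu_b-r_b\mathbf 1,\qquad\lambda_a=(\mu_a-r_a\mathbf 1)\vee(\lambda_b+\epsilon\mathbf 1)\ \text{ if }a\ne i .$$

If $a\ne i$, then $\lambda_b\prec\lambda_a$ by construction, and the second inequality of (5) gives $\|\lambda_a-\mu_a\|_\infty\le r_a$. If $a=i$, the same inequality gives $\lambda_b\prec\lambda_i$.

By the first inequality, $\lambda_i$ has a positive lead over every $\mu_k$ with $k\neq i$, and hence over $\lambda_b$. If $a\ne i$, the last two inequalities give $\lambda_i^d>\lambda_a^d$.

Thus $i$ has a positive score in $\lambda$ and $b$ has a negative one. All regular instances close to $\lambda$ are exchanges, so by continuity

$$1\le c_w(\lambda)\le\frac D2\sum_kw_kr_k^2 .$$

Letting $\epsilon\to0$ gives $\frac D2F_q(w)\ge1$. As $q$ was arbitrary, $\frac D2w$ is feasible in (4). With Theorem 1 we obtain $H\le\frac D2T(\Lambda_{\rm ex})\le2D\,T_m$. The last claim follows from (3). ∎

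## V. The Value of Knowing the Size

We now compare $H$ with the costs of rejecting and accepting.

*Theorem 3:* Let $\kappa=3$ if $D=2$ and $\kappa=m$ if $D\ge3$. Then

$$\tfrac17\min(R,\,A/\kappa)\le H\le\min(R,A).$$

In particular, for two objectives, $\frac1{84}\min(R,A)\le T_m\le32\min(R,A)$.

*Proof:* The weights $w_i=\Delta_i^{-2}$ outside $\mathcal I^*$, and zero on $\mathcal I^*$, make the first term of every $F_q$ equal to 1. The weights $w_k=\Gamma_k^{-2}$ make the second term at least 1. This proves the upper bound.

Let $w$ be feasible. Fix $i\notin\mathcal I^*$ and $b\in\mathcal I^*$, and take $a=p(b)$, so that $G_{ba}=\sigma_b$. Since $G_{ia}\ge-\Delta_i$, there is a $d$ with $\mu_a^d-\mu_i^d\le\Delta_i$. For this $d$ we also have $\mu_b^d-\mu_i^d\le\sigma_b+\Delta_i$. Using $(\sigma_b+\Delta_i)^2\le2\sigma_b^2+2\Delta_i^2$, the constraint $(i,b,a,d)$ gives

$$4w_i\Delta_i^2+3w_b\sigma_b^2\ge1\qquad(i\notin\mathcal I^*,\ b\in\mathcal I^*).\tag{6}$$

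If $w_i\Delta_i^2\ge1/7$ for all $i\notin\mathcal I^*$, then $|w|\ge R/7$ and we are done. Otherwise (6) gives $w_b\ge\sigma_b^{-2}/7$ for all $b\in\mathcal I^*$. For $k\notin\mathcal I^*$, the constraints $(k,b,k,d)$ and (1) give $3w_kG_{bk}^2\ge1$ for all $b\in\mathcal I^*$, that is, $w_k\ge\Gamma_k^{-2}/3$. It remains to show that

$$\sum_{a\in\mathcal I^*}\Gamma_a^{-2}\le\kappa\sum_{b\in\mathcal I^*}\sigma_b^{-2}.$$

For $a\in\mathcal I^*$, either $\Gamma_a=\sigma_a$, and we set $f(a)=a$, or $\Gamma_a=G_{ba}$ for another optimal arm $b$, and we set $f(a)=b$. In both cases $\Gamma_a\ge\sigma_{f(a)}$. Every arm has at most $m$ preimages under $f$.

For $D=2$, sort the front by increasing first objective, so that the second objective decreases. Then $G_{ba}=\mu_b^1-\mu_a^1$ for $b$ after $a$, and $G_{ba}=\mu_b^2-\mu_a^2$ for $b$ before $a$. Both are smallest at a neighbor of $a$. So $f(a)$ is $a$ or a neighbor of $a$, and every arm has at most three preimages.

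The last claim follows from Theorem 2. ∎

With a third objective, the factor $m$ does occur.

*Theorem 4:* For every $D\ge3$ and $m\ge2$, there is a regular instance with $K=m+1$ arms and $m$ optimal arms such that $\min(R,A)=m^2$ and $H\le3m$.

*Proof:* We take $D=3$. For larger $D$, repeat the last objective. Let $\epsilon=m^{-1/2}$ and $\eta=1/m$. The arms are

$$\mu_l=(0,\,l,\,m-l)\quad(1\le l\le m-1),\qquad\mu_m=(\epsilon,0,0),\qquad\mu_{m+1}=-\eta\mathbf 1 .$$

Each arm $l<m$ leads every other arm by at least 1. Arm $m$ leads each $l<m$ by $\epsilon$, and it leads arm $m+1$ by $\epsilon+\eta$. Arm $m+1$ is dominated, with $\Delta_{m+1}=\eta$. Hence $R=m^2$ and $A\ge m\epsilon^{-2}=m^2$.

Let $w_m=w_{m+1}=m$ and $w_l=1$ for $l<m$, so that $|w|<3m$. Consider a constraint $(m+1,b,a,d)$.

- If $b<m$, its second term is at least 1.
- If $b=m$ and $a=m+1$, its second term is $m(\epsilon+\eta)^2\ge1$.
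- If $b=m$, $a<m$ and $d=1$, its fourth term is $m(\epsilon+\eta)^2\ge1$.
- If $b=m$, $a<m$ and $d>1$, its third term is at least 1.

So $w$ is feasible. ∎

**Remark.** These weights are too small to compare arm $m$ with the arms $l<m$ in the first objective. They are also too small to show that any particular arm dominates arm $m+1$. What they verify is an implication: *any arm that dominates arm $m$ also dominates arm $m+1$.* Only one arm is dominated, and the arms $l<m$ are plainly optimal, so this determines the front.

**Approximate knowledge of the size.** Suppose that the learner only knows bounds $m_1$ and $m_2$ on the size, where $1\le m_1\le m\le m_2\le K$. Let $\Lambda_{m_1,m_2}$ be the set of regular instances whose front differs from $\mathcal I^*$ and has a size in $[m_1,m_2]$. For algorithms that are correct for all these sizes, (3) holds with $T(\Lambda_{m_1,m_2})$ in place of $T_m$.

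*Theorem 5:* Let $m_1<m_2$. Then $Q/D\le T(\Lambda_{m_1,m_2})\le12\,Q$, where

$$Q=\begin{cases}R&\text{if }m_1=m<m_2,\\ A&\text{if }m_1<m=m_2,\\ \max(R,A)&\text{if }m_1<m<m_2.\end{cases}$$

*Proof:* Closing a gap $\gamma$ between two arms whose weights are both at least $4\gamma^{-2}$ costs at least 1. Hence the padding of the weights $4\Delta_i^{-2}$, $i\notin\mathcal I^*$, excludes every instance in which an arm enters the front. Its total is at most $8R$. Likewise the weights $4\Gamma_k^{-2}$, with total $4A$, exclude every instance in which an arm leaves the front. If $m_1=m$, an arm enters in every member of $\Lambda_{m_1,m_2}$. If $m_2=m$, an arm leaves in every member. In the third case we add the two weight vectors. This proves the upper bound.

Now let $w$ exclude $\Lambda_{m_1,m_2}$, and let $v$ be its padding.

Suppose that $m_2>m$. Raise an arm $i\notin\mathcal I^*$ by $(\Delta_i+\epsilon)\mathbf 1$. Its score becomes positive, and the other dominated arms stay dominated. For small $\epsilon$, (1) shows that all arms of $\mathcal I^*\setminus\{p(i)\}$ keep positive scores. Nearby regular instances therefore have a front that contains $i$ and has size $m$ or $m+1$. Letting $\epsilon\to0$ gives $\frac D2w_i\Delta_i^2\ge1$. Hence $|w|\ge2R/D$.

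Suppose that $m_1<m$, and that $\frac D2(v_a\wedge v_b)G_{ba}^2<1$ for some $b\in\mathcal I^*$ and $a\ne b$. Lemma 2 with $u=(G_{ba}+\epsilon)\mathbf 1$ and small $\epsilon$ gives a regular instance of cost below 1 in which $b$ is dominated and at most $m$ arms are optimal. If exactly $m$ are optimal, it belongs to $\Lambda_{m_1,m_2}$. Otherwise Lemma 1, applied to the convex set $\{c_w<1\}$, which contains $\mu$, gives a regular instance of cost below 1 with $m-1$ optimal arms. Either case contradicts the choice of $w$. So $v_k\ge2\Gamma_k^{-2}/D$ for all $k$, and $|w|\ge|v|/2\ge A/D$. ∎

Thus an uncertainty of one in either direction destroys the gain of Theorem 4. An uncertainty of one in both directions is, up to a factor $O(D)$, no better than having no information on the size.

## VI. Pareto Exchange Verification

**The algorithm.** Pareto Exchange Verification (PEV) works in stages of increasing accuracy, as shown in Algorithm 1. A stage first guesses the front from uniform samples whose number does not depend on $\delta$. It then solves one linear program and, if the value is small enough, tests the guess with the resulting weights. Every step uses fresh samples.

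```
Require: the size m of the front, the error probability δ
  for s = 1, 2, ... do
    (1) Pull each arm ⌈512·4^s·ln(32KD)⌉ times;
        let x be the empirical instance
    (2) Let S be the m arms with the largest scores in x
    if H(x,S) ≤ 4^s then
      (3) Let w be optimal for H(x,S);
          let v be its padding with respect to (x,S)
      (4) Pull each arm k with v_k > 0 for ⌈512·v_k·ln(32KD·s²/δ)⌉ times;
          let y_k be the mean of these pulls
      (5) if ‖y_k − x_k‖_∞ ≤ 1/(8√v_k) for all these k then return S
    end if
  end for
```

Algorithm 1: Pareto Exchange Verification (PEV)

**Theoretical analysis.** The mean of $n$ independent 1-sub-Gaussian samples deviates from its expectation by $t$ or more with probability at most $2e^{-nt^2/2}$. We also need that the scores separate the front from the other arms. Applying (6) to an optimal $w$, whose entries are at most $H$, gives

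$$\sigma_b-\sigma_i=\sigma_b+\Delta_i\ge\frac1{2\sqrt H}\qquad(b\in\mathcal I^*,\ i\notin\mathcal I^*).\tag{7}$$

*Theorem 6:* PEV is $\delta$-correct. With $\bar H=\max(H,3)$ and an absolute implied constant,

$$\mathbb E_\mu[\tau]=O\Big(\bar H\ln\frac1\delta+\bar H\big(K\ln(KD)+\ln\ln\bar H\big)\Big).$$

*Proof:* Let $\mathcal V_s$ be the event that, if step (4) of stage $s$ is executed, then $\|y_k-\mu_k\|_\infty\le1/(16\sqrt{v_k})$ for all $k$ with $v_k>0$. Conditionally on all earlier samples, a union bound shows that $\mathcal V_s$ fails with probability at most $\delta/(16s^2)$.

Suppose that $\mathcal V_s$ holds and PEV returns $S$ in stage $s$. Then $\sqrt{v_k}\|\mu_k-x_k\|_\infty\le3/16$ for every $k$. If $S\ne\mathcal I^*$, then $\mu$ has an optimal arm outside $S$ and a dominated arm in $S$, because both sets have size $m$. Lemma 4 with $\lambda=\mu$ would give $3/8\ge1/2$. So the answer is correct, and the error probability is at most $\sum_s\delta/(16s^2)<\delta$.

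Let $s_0$ be the first stage with $4^{s_0}\ge4H$, and consider a stage $s\ge s_0$. Put $\eta=2^{-s}/16$, so that $\eta\le1/(32\sqrt H)$. Step (1) gives $\max_k\|x_k-\mu_k\|_\infty\le\eta$ with probability at least $15/16$. We show that PEV stops in stage $s$ if this event and $\mathcal V_s$ both hold.

First, each score at $x$ is within $2\eta$ of its value at $\mu$. Since $4\eta<1/(2\sqrt H)$, (7) gives $S=\mathcal I^*$.

Second, each gap $\gamma$ at $\mu$ is within $2\eta$ of the corresponding gap $\hat\gamma$ at $x$, so $\gamma^2\le2\hat\gamma^2+8\eta^2$. Let $w^*$ be optimal for $(\mu,\mathcal I^*)$, and write $\hat F_q$ for $F_q$ computed at $x$. Then

$$1\le2\hat F_q(w^*)+32H\eta^2\le2\hat F_q(w^*)+\tfrac1{32}.$$

So $4w^*$ is feasible for $(x,S)$, and $H(x,S)\le4H\le4^s$.

Third, $v_k\le|w|\le4^s$ implies $\eta\le1/(16\sqrt{v_k})$. Together with $\mathcal V_s$, this shows that the test in step (5) succeeds.

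Hence each stage $s\ge s_0$ stops with conditional probability at least $7/8$, and stage $s_0+t$ is reached with probability at most $8^{-t}$. Since $|v|\le2\cdot4^s$ whenever step (4) is executed, stage $s$ always uses $O\big(4^s(K\ln(KD)+\ln(s/\delta))\big)$ pulls. Summing over the stages and using $4^{s_0}\le16\bar H$ gives the bound. ∎

**Example.** On the instance of Theorem 4 with $D=3$, PEV uses $O(m\ln(1/\delta)+m^2\ln m)$ pulls in expectation. The algorithm of [3], asked for at most $m$ optimal arms, returns the whole front whenever the front has at most $m$ arms. By Theorem 5, it needs at least $\frac{m^2}3\ln\frac1{2.4\delta}$ pulls in expectation on the Gaussian version of this instance. The same holds for every algorithm that does not use $m$, including the asymptotically optimal one of [4].

**The additive term and a fixed budget.** Good weights may be concentrated on a few arms, and these have to be found first. A standard hidden-arm argument (compare [13]) shows that this search can cost a factor $K$. The same factor appears in the fixed budget setting of [1].

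*Theorem 7:* Let $D\ge3$, $K\ge16$, $2\le m\le K-1$ and $h\ge3K$. Consider the regular Gaussian instances with $m$ optimal arms and $H\le h$.

(a) For every algorithm and every $N\ge1$, on one of these instances the probability of not returning the front within $N$ pulls is at least $\frac13\exp\big(-\frac{32N}{Kh}\big)$.

(b) For $\delta\le1/8$, every $\delta$-correct algorithm has $\mathbb E[\tau]\ge Kh/1024$ on one of these instances.

(c) Pulling each arm $\lfloor N/K\rfloor$ times and returning the $m$ arms with the largest empirical scores errs, on each of these instances, with probability at most $2KD\exp\big(-\frac{\lfloor N/K\rfloor}{128h}\big)$.

*Proof:* (a) As before, we take $D=3$ and repeat the last objective if needed. Let $\epsilon^2=3/h$. Give arm $K$ the mean $(0,K,0)$, and give each arm $k<K$ the mean $(z_k,k,-k)$ with $0<|z_k|\le1$. Then $G_{kK}=z_k$ and all other leads between distinct arms are at least 1. So arm $K$ is optimal, and an arm $k<K$ is optimal exactly when $z_k>0$.

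We define a reference instance $\mu^{(0)}$ with $n>K/2$ *candidate* arms.

- If $m\le K/2$, take $n=K-m+1$ candidates with $z_k=-\epsilon$, and set $z_k=1$ for the other $m-2$ arms $k<K$.
- If $m>K/2$, take $n=m$ candidates with $z_k=\epsilon$, and set $z_k=-1$ for the other arms $k<K$.

For a candidate $j$, let $\mu^{(j)}$ be obtained by changing the sign of $z_j$. These instances are regular and have distinct fronts of size $m$. In the first case they have $A\le K+2\epsilon^{-2}\le h$, and in the second case $R\le K+\epsilon^{-2}\le h$. By Theorem 3, they have $H\le h$.

Run the algorithm on $\mu^{(0)}$ and interrupt it after $N$ pulls. Let $\mathcal E_j$ be the event that it has not returned $\mathcal I^*(\mu^{(j)})$. Fewer than $n/2$ candidates receive more than $2N/n$ pulls in expectation. At most three have $\mathbb P_{\mu^{(0)}}(\mathcal E_j)<3/4$, since the complements of the $\mathcal E_j$ are disjoint. As $n>8$, some candidate $j$ is in neither group. From (2) and $\mathrm{kl}(\alpha,\beta)\ge\alpha\ln(1/\beta)-\ln2$,

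$$\frac34\ln\frac1{\mathbb P_{\mu^{(j)}}(\mathcal E_j)}-\ln2\le\frac{2N}n\cdot2\epsilon^2\le\frac{24N}{Kh}.$$

This proves (a), because $2^{-4/3}>1/3$.

(b) For $N=\lfloor Kh/128\rfloor$, the probability in (a) exceeds $1/4$. A wrong answer accounts for at most $1/8$ of it, so $\mathbb P(\tau\ge N+1)\ge1/8$.

(c) By (7), the answer is correct when all $KD$ empirical means have errors below $1/(8\sqrt h)$. A union bound completes the proof. ∎

**Remark.** Part (a) also explains why Theorem 6 is stated in expectation. A bound on $\tau$ that holds with probability $1-\delta$ needs, in the worst case, a coefficient of order $KH$ in front of $\ln(1/\delta)$. The reduction from fixed confidence to fixed budget in [15] starts from bounds of that kind, so it is consistent with Theorems 6 and 7.

## VII. Conclusions

We determined what the size of the Pareto front is worth at a fixed confidence. For a fixed number of objectives, the optimal coefficient of $\ln(1/\delta)$ on every regular Gaussian instance has the following order.

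| Knowledge of the size | Coefficient of $\ln(1/\delta)$ |
|---|---|
| An interval with $m$ in its interior | $\max(R,A)$ |
| A longer-than-one-point interval starting at $m$ | $R$ |
| A longer-than-one-point interval ending at $m$ | $A$ |
| Exact, $D=2$ | $\min(R,A)$ |
| Exact, $D\ge3$ | $H$, which can be as small as $\min(R,A)/m$ |

The last line comes from certificates that verify implications between dominance relations. PEV finds them with one linear program per stage, and its additive term is optimal in the worst case up to logarithms.

Our upper and lower bounds differ by a factor of order $D$, which enters when Euclidean distances are replaced by leads. Theorem 1 is free of this factor. We leave open whether an efficiently computable quantity matches $T_m$ more closely when there are many objectives. We have not optimized the constants or tested PEV experimentally.
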